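# Minimax rates for the mean density of smooth random closed sets observed in digital images

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the mean density of a non-stationary germ-grain set in $\mathbb R^d$ from $N$ independent digital images with pixel size $\varepsilon$. The grains are separated closed $n$-dimensional manifolds with $s\ge2$ bounded derivatives, and the germ intensity has $\beta\ge 2s-2$ bounded derivatives. For arbitrary orientations the minimax error has order $N^{-\beta/(2\beta+d-n)}+\varepsilon^{\kappa}$, with $\kappa=2(s-1)/s$. Under a diffuseness condition, which for $s=2$ means a bounded rose of directions, we find the rate for all fibre and hypersurface systems, in some cases up to logarithms. For hypersurfaces in binary images $\kappa=(s-1)\min\{2d/(s+d-1),(d+1)/s\}$, with a transition at $s=d+1$. For fibres in dimension $d\ge3$, $\kappa=3(s-1)/s$. Thus diffuse fibres of bounded curvature can be measured more accurately in space ($\kappa=3/2$) than in the plane ($\kappa=4/3$). The lower bounds in $\varepsilon$ come from stationary sets whose images have exactly the same law.

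**MSC 2020 subject classifications:** 62G05, 62C20, 60D05, 68U10.

**Keywords and phrases:** mean density, random closed sets, digital images, fibre processes, minimax rates.

## 1. Introduction

Let $\Theta$ be a random closed set of dimension $n$ in $\mathbb R^d$, $0<n<d$. If the measure $A\mapsto\mathbb E[\mathcal H^n(\Theta\cap A)]$ has a Lebesgue density $\lambda$, then $\lambda$ is called the *mean density* of $\Theta$. For fibres it is the mean length per unit volume, and for interfaces the mean area per unit volume.

The estimation of $\lambda(x)$ without stationarity was developed in [1, 17, 4]. Camerlenghi, Macci and Villa [5] proved large deviation principles and asymptotic normality for the "Minkowski content"-based estimator, whose error with $N$ realizations has order $N^{-1/(d-n+2)}$. They motivate this estimator by the ease of reading it off a digital image. Their theorems, however, suppose that $\Theta$ is observed exactly. Since length and area are not continuous under digitization, it remains to ask how accurately digital images determine $\lambda$.

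For a single set, estimators of surface area that count pixel configurations of a fixed size cannot be asymptotically unbiased in general [18, 9, 15]. Growing windows give consistency. The error bounds known to us are of order $\varepsilon$ for convex planar sets and $\varepsilon^{2/3}$ for general smooth boundaries, while the order $\varepsilon^{4/3}$ has been observed numerically in the plane [6, 13, 7]. These results concern particular algorithms or families of algorithms.

In this paper we optimize over all estimators. We consider germ-grain sets whose grains are separated closed manifolds with $s\ge2$ bounded derivatives, and whose germ intensity has $\beta\ge2s-2$ bounded derivatives. The minimax error takes the form
$$N^{-\beta/(2\beta+d-n)}+\varepsilon^\kappa .$$
For arbitrary orientations $\kappa=2(s-1)/s$. If the unknown orientation law is diffuse, in the sense of condition (D) below, then
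$$
\kappa=\begin{cases}(s-1)\min\left\{\dfrac{2d}{s+d-1},\dfrac{d+1}{s}\right\}&\text{if } n=d-1,\\[3mm] \dfrac{(n+2)(s-1)}{s}&\text{if } n\le d-2,\text{ and } n=1\text{ or }s\ge n+2.\end{cases}\tag{1}
$$
This covers every case with $d\le3$. In the table a star indicates that our bounds differ by a power of $\log(1/\varepsilon)$.

| $\kappa$ | $s=2$ | $s=3$ | $s=4$ | $s=5$ |
|---|---|---|---|---|
| arbitrary orientations | $1$ | $4/3$ | $3/2$ | $8/5$ |
| diffuse curves in $\mathbb R^2$ | $4/3$ | $2^*$ | $9/4$ | $12/5$ |
| diffuse curves in $\mathbb R^3$ | $3/2^*$ | $2^*$ | $9/4$ | $12/5$ |
| diffuse surfaces in $\mathbb R^3$ | $3/2$ | $12/5$ | $3^*$ | $16/5$ |

When $\kappa\le3$, it is enough to know which pixels meet $\Theta$. For larger $\kappa$ we use the binary image of the enclosed solid, or the list of grid cells of all dimensions that meet $\Theta$.

The general upper bound comes from a multiscale reconstruction whose bias is quadratic in the local lattice discrepancy. Its finest scale is the one familiar from boundary estimation with a random design [11], and the discrepancy is averaged over rotations as in Kendall [10]. For fibres in space, a third coordinate serves as a clock and supplies a second measurement of the slope. Multiplying the two measurements removes the noise from a quadratic term, a principle that goes back at least to Grubbs [8]; see also [2].

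Section 2 describes the model and the images. Section 3 constructs measures which approximate $\mathcal H^n$ on a digitized grain. Section 4 applies them to the mean density and proves the lower bounds.

## 2. Preliminaries

We fix integers $s\ge2$ and $\beta\ge2s-2$, and a constant $L$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d,s,\beta,L$, and $\varepsilon$ is small in terms of these. We write $W^k$ for $W^{k,\infty}$, and $a_\ell=\ell^{-m}a(\cdot/\ell)$ for a kernel $a$ on $\mathbb R^m$.

### 2.1. Lattice sums and smoothing

Let $t$ be uniform on $[0,\varepsilon)^m$. For bounded $F$ with compact support put
$$\Delta(F)=\varepsilon^m\sum_{z\in t+\varepsilon\mathbb Z^m}F(z)-\int F .$$
Periodization and Parseval's identity give
$$\mathbb E_t\Delta(F)=0,\qquad \mathbb E_t\Delta(F)^2=\sum_{k\ne0}|\widehat F(k/\varepsilon)|^2.\tag{2}$$
By Poisson summation, $\Delta(a_\ell)=O((\varepsilon/\ell)^M)$ for every $M$ if $a\in C_c^\infty$ and $\varepsilon\lesssim\ell$.

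Let $\|\cdot\|$ denote the distance to $\mathbb Z$. The inequalities of Koksma and Erdős–Turán [12, Chapter 2] imply, for real $u,p$ and $H\ge1$,
$$\Big|\sum_{k=1}^m\big(\{u+kp\}-\tfrac12\big)\Big|\lesssim\frac mH+\sum_{1\le h\le H}\frac1h\min\Big(m,\frac1{\|hp\|}\Big).\tag{3}$$

Finally, if convolution with $a\in C_c^\infty$ reproduces polynomials of degree less than $i+j$, then
$$\Big|\int F\,(a_\ell*G-G)\Big|\lesssim\ell^{i+j}\|\nabla^iF\|_1\|\nabla^jG\|_\infty\tag{4}$$
for compactly supported $F$. This is Taylor's formula for $x\mapsto\int F\,G(\cdot-x)$.

### 2.2. Random closed sets

As in [17, 5], let $\Theta=\bigcup_i(y_i+Z_i)$, where the marked point process $\{(y_i,Z_i)\}$ has intensity measure $f(y,Z)\,dy\,Q(dZ)$. We allow $Q$ to have any mass at most one, and assume the following.

**(A1)** Each grain $Z\subset B_L(0)$ is a compact $n$-dimensional manifold without boundary. For $z\in Z$, it coincides in $B_{1/L}(z)$ with the graph, over its tangent plane, of a function of $W^s$ norm at most $L$. Distinct grains $y_i+Z_i$ are at distance at least $1/L$.

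**(A2)** $\|f(\cdot,Z)\|_{W^\beta}\le L$ for every $Z$.

Call this class $\mathcal P$. By Campbell's formula,
$$\lambda(x)=\int\!\!\int_Zf(x-z,Z)\,\mathcal H^n(dz)\,Q(dZ).\tag{5}$$

The *jet* $j_zZ$ consists of the tangent space at $z$ and the Taylor polynomial of degree $s-1$ of the function in (A1). Rotations act on jets. The class $\mathcal P_D\subset\mathcal P$ is defined by:

**(D)** The measure $\int\mathcal H^n\{z\in Z:j_zZ\in\cdot\}\,Q(dZ)$ is bounded above by a rotation invariant measure of mass at most $L$.

**Remark 1.** For $s=2$, (D) says that the rose of directions has a bounded density. For any $s$ it holds, with a suitable constant, if the grain is a random shape turned by a rotation of bounded conditional density.

### 2.3. Digital images

A *pixel* is a cube $\varepsilon(k+[0,1]^d)$, $k\in\mathbb Z^d$. A *cell* is a closed face of a pixel, of any dimension from $0$ to $d$. We consider three observations:

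- the *pixel image* lists the pixels that meet $\Theta$;
- the *cell image* lists the cells that meet $\Theta$;
- if $n=d-1$ and $\Theta$ bounds a solid $X$ lying on one side of it, the *binary image* is $X\cap\varepsilon\mathbb Z^d$.

Put $\iota=1$ for pixel images and $\iota=0$ otherwise.

A *chart* is a set $I$ of $n$ coordinates, for which we write $z=(x,y)\in\mathbb R^I\times\mathbb R^{I^c}$. Where $\Theta$ is locally a graph $y=g(x)$, its *slope* is the operator norm $|\nabla g|$; elsewhere the slope is infinite. Near a point of slope at most $5d$, the graph extends over a ball of fixed radius, with bounded derivatives of orders $1,\dots,s$. The *column* $\{x\}\times\mathbb R^{I^c}$ over a grid point $x$ is tiled by $(d-n)$-dimensional cells, called $I$-cells. We write $\langle v\rangle$ for the midpoint of the grid interval containing $v$.

**Lemma 2.** *In each kind of image one can mark $I$-cells, by a local rule commuting with grid translations, so that almost surely the following holds. Every marked cell is within $C\varepsilon$ of $\Theta$. If $\Theta$ meets the column over $x$ at a point of slope at most $5d$, then exactly one marked cell of this column lies within distance $c$ of that point. Its centre $(x,Y(x))$ satisfies*
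$$\langle g_j-e_j\rangle\le Y_j\le\langle g_j+e_j\rangle,\qquad e_j=\iota C\varepsilon^2\,\mathbf 1\{\min_i|\partial_ig_j|\le C\varepsilon\}.$$

*Proof.* In a cell image, mark the $I$-cells that are hit. In a binary image, mark the edges with exactly one endpoint in $X$.

In a pixel image, call an $I$-cell a candidate if all $2^n$ pixels containing it are hit. The cell containing $(x,g(x))$ is a candidate. On one of the $2^n$ base cubes at $x$ we have $g_j\le g_j(x)+e_j(x)$, and on one we have $g_j\ge g_j(x)-e_j(x)$. Hence the $j$-th side of every nearby candidate in the column meets $[g_j-e_j,g_j+e_j]$, and these candidates all touch. Mark a candidate if it is lexicographically first among the candidates of its column that it touches. ∎

## 3. General results for digitized grains

Here we keep the grain $Z$ fixed and shift the grid by a uniform vector $t$. For a quantity $F$ depending on $t$ and on a point of $Z$ in a chart, set
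$$\mathsf A[F]=\sum_I\int\!\!\int_{Z_I}\mathbb E_tF\;dx\,Q(dZ),$$
where $Z_I$ is the part of $Z$ with slope less than $2d$. We work with one chart at a time. Up to the end of Lemma 4, $g$ and $Y$ denote one vertical coordinate, and $\Delta$ refers to the corresponding grid in $\mathbb R^{n+1}$.

### 3.1. Grid points in thin shells

Let $\gamma$ be the Taylor polynomial of $g$ at $x_0$ of degree $s-1$. A *test function at* $(x_0,\ell)$ has the form
$$F(x,y)=\ell^{-n}A\Big(\frac{x-x_0}\ell,\frac{y-\gamma(x)}{\ell^s}\Big),\qquad \operatorname{supp}A\subset B_{C_0}(0),\quad\|A\|_{W^M}\le1,$$
where $C_0$ and $M$ are large constants. Let $V_\ell(x_0)$ be the supremum of $|\Delta(F)|$ over these functions.

**Lemma 3.** *Under (D), $\mathsf A[V_\ell^2]\lesssim\varepsilon^{n+1}\ell^{s-n}$ for $\varepsilon\le\ell\le\varepsilon^{1/s}$. The same holds with $3d$ in place of $2d$ in the definition of $\mathsf A$.*

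*Proof.* Put $\delta=\ell^s$. Use an orthonormal frame of $\mathbb R^{n+1}$ tangent to the graph of $g$ at $x_0$, and let $\tilde\gamma$ be the Taylor polynomial in that frame. Write points as $(\ell a,\tilde\gamma(\ell a)+\delta b)$.

Both Taylor graphs lie within $O(\delta)$ of the true graph at scale $\ell$. So the arguments of $A$ are polynomials in $(a,b)$ of bounded degree, bounded on the unit ball, and hence with bounded coefficients. It follows that $F=\ell^{-n}\tilde A(a,b)$, where $\tilde A$ has bounded support and bounded $W^M$ norm.

This description depends only on the jet and is equivariant under $SO(n+1)\subset SO(d)$. By (D) we may therefore fix $\tilde\gamma$ and rotate the grid uniformly. Expanding $\tilde A$ in a Fourier series times a cutoff, we may also fix $\tilde A$, provided our bound uses a fixed number of its derivatives and $M$ is large.

We claim that for $r\ge1/\varepsilon$,
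$$\operatorname*{mean}_{|\xi|=r}|\widehat F(\xi)|^2\lesssim(r\ell)^{-n}\min(\delta,1/r)^2.\tag{6}$$
We have $|\widehat F|\le\delta\int|G_b|\,db$, where
$$G_b(\xi)=\int\tilde A(a,b)\,e^{-2\pi i\xi\cdot(\ell a,\tilde\gamma(\ell a))}\,da .$$
If $\xi$ makes an angle at least $\pi/8$ with the normal line, integration by parts in $a$ gives $|G_b|\lesssim(r\ell)^{-n}$.

On the rest of the sphere, insert a smooth cutoff supported at angles below $\pi/4$, expand $|G_b|^2$, and integrate first over the sphere. The chords of the graph are almost tangential, so the phase has no critical point. The resulting kernel is $O((1+r\ell|a-a'|)^{-n-1})$, whose integral is $O((r\ell)^{-n})$.

This proves (6) with $\delta$ in place of the minimum. The components of $\delta\nabla F$ have the same form as $F$, which gives the bound with $1/r$. By (2), the mean square discrepancy is at most a constant times
$$\sum_{k\in\mathbb Z^{n+1}\setminus0}\Big(\frac{\varepsilon}{|k|\ell}\Big)^n\min\Big(\delta,\frac\varepsilon{|k|}\Big)^2\lesssim\varepsilon^{n+1}\ell^{-n}\delta.\qquad∎$$

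### 3.2. A multiscale reconstruction

Let $\ell_m=2^{-m}\varepsilon^{1/s}$ and $\delta_m=\ell_m^s$ for $0\le m\le J$, where $J$ is the last index with $\ell_J\ge\varepsilon^{(n+1)/(n+s)}$. Put $a_m=\varepsilon^{n+1}\ell_m^{s-n-2}$. Then $a_J\asymp\ell_J^{2s-2}$, and
$$\rho:=\sum_{m=0}^Ja_m\asymp\begin{cases}\varepsilon^{2(n+1)(s-1)/(n+s)},&s<n+2,\\ \varepsilon^{n+1}\log(1/\varepsilon),&s=n+2,\\ \varepsilon^{(n+2)(s-1)/s},&s>n+2.\end{cases}\tag{7}$$

Let $\chi$ be the distribution function whose density is the convolution of $\mathbf 1_{[-1/2,1/2]}$ with an even probability density in $C_c^\infty$. Define the smoothed rounding $\langle v\rangle_\delta=\int\langle v-\delta u\rangle\chi'(u)\,du$. Then $\langle v\rangle_\varepsilon=v$, and
$$\langle v\rangle-\langle v'\rangle_\delta=\varepsilon\sum_{y\text{ in the grid}}\Big[\mathbf 1\{y\le v\}-\chi\Big(\frac{v'-y}\delta\Big)\Big].\tag{8}$$
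The integral of the bracket over $y\in\mathbb R$ is $v-v'$.

Fix an even smooth probability density $\varrho$ supported in the unit ball of $\mathbb R^n$. Given $x_0$, let $\Pi_m$ be the orthogonal projection onto polynomials of degree at most $2s$ for the weight $\varrho_{\ell_m}(\cdot-x_0)$. Write $\Pi_mF=\int K_m(\cdot,x)F(x)\,dx$. Then $(\Pi_mF)(x_0)=\varphi_{\ell_m}*F(x_0)$ for a fixed even $\varphi\in C_c^\infty$ which reproduces these polynomials.

Let $\pi_{-1}$ be the constant equal to $Y$ at the grid point nearest to $x_0$. Define
$$\pi_m=\pi_{m-1}+\varepsilon^n\sum_{x\text{ in the grid}}K_m(\cdot,x)\big[Y(x)-\langle\pi_{m-1}(x)\rangle_{\delta_m}\big],\qquad v_m(x_0)=\pi_m(x_0).$$
For $m\ge1$, let $\tilde v_m$ be $v_m-v_{m-1}$ truncated to $[-C_1\delta_m,C_1\delta_m]$, with $C_1$ a large constant.

In the next line products are convolutions, $a=\varphi_{\ell_m}$ and $b=\varphi_{\ell_{m-1}}$:
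$$\varphi^\sharp=3\varphi^2-2\varphi^3,\qquad\zeta_0=(3\varphi-2\varphi^2)_{\ell_0},\qquad\zeta_m=3a+3b-2(a^2+ab+b^2).$$
For $m\ge1$, $\zeta_m$ annihilates polynomials of degree at most $2s$, and $\zeta_m*(a-b)=\varphi^\sharp_{\ell_m}-\varphi^\sharp_{\ell_{m-1}}$. Our reconstruction is
$$\hat g=\zeta_0*v_0+\sum_{m=1}^J\zeta_m*\tilde v_m .$$
With $g_m=\varphi_{\ell_m}*g$, $\xi_0=v_0-g_0$ and $\xi_m=\tilde v_m-(g_m-g_{m-1})$, it satisfies
$$\hat g=\varphi^\sharp_{\ell_J}*g+\sum_{m=0}^J\zeta_m*\xi_m.\tag{9}$$

**Lemma 4.** *We have $|\xi_m|\lesssim\delta_m$ and $|\mathbb E_t\xi_0|\lesssim\varepsilon^2$. Under (D),*
$$\mathsf A[|\mathbb E_t\xi_0|]\lesssim\varepsilon^{2s}+\iota\varepsilon^3,\qquad\sum_m\ell_m^{-2}\,\mathsf A\big[\xi_m^2+\delta_m|\mathbb E_t\xi_m|\big]\lesssim\rho+\iota\varepsilon^3 .$$
*If moreover $n=1$ and $s=2$, then $\mathsf A[\xi_0^2]\lesssim\varepsilon^{5/2}$.*

*Proof.* Fix $x_0$. Let $|\cdot|_m$ be the supremum norm on $B_{\ell_m}(x_0)$, and put $\pi_m^*=\Pi_mg$, so that $|\pi_m^*-g|_m\lesssim\delta_m$. Let $H(x,y)=\mathbf 1\{y\le g(x)\}$. For a polynomial $\pi$ of degree at most $2s$ define
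$$\mathcal N_m(\pi)=\Delta\Big(K_m(\cdot,x)\Big[H(x,y)-\chi\Big(\frac{\pi(x)-y}{\delta_m}\Big)\Big]\Big).$$
By (8) and Lemma 2,
$$\pi_m-\pi_m^*=\mathcal N_m(\pi_{m-1})+O(U_m),\tag{10}$$
where $U_m$ is $\varepsilon^{n+1}\ell_m^{-n}$ times the number of grid points with $|x-x_0|\le\ell_m$ and $|y-g(x)|\le e(x)$. We have $\mathbb E_tU_m\lesssim\varepsilon^2$. Under (D) the set where $e\ne0$ has measure $O(\varepsilon)$, so $\mathsf A[U_m]\lesssim\iota\varepsilon^3$.

*Step 1: the noise.* Put
$$W_m=\delta_J+V_{\ell_m}(x_0)+\sum_{i=m}^J\ \operatorname*{mean}_{B_{3\ell_m}(x_0)}V_{\ell_i}.$$
We claim that, if $|\pi-g|_m$ and $|\pi'-g|_m$ are at most $C\delta_m$, then
$$|\mathcal N_m(\pi)|_m\lesssim W_m,\qquad|\mathcal N_m(\pi)-\mathcal N_m(\pi')|_m\lesssim W_m|\pi-\pi'|_m/\delta_m.\tag{11}$$
For the second bound, the difference of the integrands is $O(|\pi-\pi'|_m/\delta_m)$ times a test function.

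For the first, let $H_i=\chi((g_i(x)-y)/\delta_i)$. If $H$ is replaced by $H_m$, the integrand is a bounded multiple of a test function, because $g_m-\gamma=\varphi_{\ell_m}*(g-\gamma)$. Next write
$$H-H_m=\sum_{i>m}(H_i-H_{i-1})+(H-H_J).$$
Inserting $1=\int\varrho_{\ell_i}(x-x')\,dx'$ expresses the $i$-th term as an average of bounded multiples of test functions at $(x',\ell_i)$.

The last term, multiplied by $K_m$, has a smooth majorant $F^+$ supported in $|y-g_J|\lesssim\delta_J$, with integral $O(\delta_J)$. This majorant decomposes in the same way at scale $\ell_J$. Since $|F|\le F^+$ implies $|\Delta(F)|\le\Delta(F^+)+2\int F^+$, (11) follows.

*Step 2: the recursion.* Since $\langle v\rangle_{\delta_0}=v$, replacing $\pi_{-1}$ by $\pi^*_{-1}:=\pi_0^*$ changes $\pi_0$ only by the error of a smooth Riemann sum, which is $O(\varepsilon^{2s})$. In particular $|\xi_0|\lesssim\varepsilon=\delta_0$. For $m\ge1$, truncation gives $|\xi_m|\lesssim\delta_m$.

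Put $T_m=\mathcal N_m(\pi^*_{m-1})(x_0)$. Then $|T_m|\lesssim W_m$, and $\mathbb E_tT_m=0$ because $\pi^*_{m-1}$ does not depend on $t$. We have $\xi_0=T_0+O(U_0+\varepsilon^{2s})$, which proves both bounds on $\mathbb E_t\xi_0$.

Let $r_m=|\pi_m-\pi^*_m|_m$, and put
$$\mathcal G_m=\{r_i\le\delta_i\text{ for all }0\le i\le m\},\qquad S_m=\sum_{i\le m}\Big(\frac{W_i^2}{\delta_i^2}+\frac{U_i}{\delta_i}\Big).$$
By (10) and (11), $r_m\lesssim W_m+U_m$ on $\mathcal G_{m-1}$, and always when $m=0$. Hence $S_m\gtrsim1$ off $\mathcal G_m$.

On $\mathcal G_m$ we have $r_i^2\lesssim\delta_i^2S_m$ for $i\le m$, and no truncation occurs at level $m$ if $C_1$ is large. On this event the second bound in (11) also gives
$$v_m-g_m=T_m+O(W_mr_{m-1}/\delta_m+U_m)=T_m+O(\delta_mS_m)\qquad(m\ge1).$$
Consequently, with $T_{-1}=0$,
$$\xi_m^2\lesssim\delta_m^2S_m,\qquad\xi_m=T_m-T_{m-1}+O(\delta_mS_m).\tag{12}$$
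These relations also hold off $\mathcal G_m$, since there $S_m\gtrsim1$ and $|T_m|+|T_{m-1}|\lesssim\delta_m\sqrt{S_m}$.

*Step 3: summation.* By (12), the sum in the statement is at most a constant times
$$\sum_m\ell_m^{2s-2}\mathsf A[S_m]\lesssim\sum_m\ell_m^{-2}\mathsf A[W_m^2]+\iota\varepsilon^3\sum_m\ell_m^{s-2}.$$
Lemma 3 and the inequalities of Jensen and Minkowski give
$$\ell_m^{-1}\mathsf A[W_m^2]^{1/2}\lesssim\sum_{i\ge m}2^{m-i}a_i^{1/2}.$$
So the first sum is $O(\rho)$ by Young's inequality. The second term is $O(\iota\varepsilon^3)$ if $s>2$, and $O(\rho)$ if $s=2$.

If $n=1$ and $s=2$, then $a_i=2^i\varepsilon^{3/2}$, so $\mathsf A[W_0^2]\lesssim\varepsilon^{5/2}$. With (12) this gives the last assertion. ∎

We now turn reconstructions into measures. By a *digital measure* we mean a signed measure $\hat\mu$, computed from the image, which commutes with grid translations, is additive over the grains, is supported within $C\varepsilon$ of $\Theta$, and has total variation $O(h^n)$ in balls of radius $h$, for $\varepsilon\le h\lesssim1$. Its *bias* is
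$$\mathcal B=\sup\int\Big|\mathbb E_t\int\psi_Z\,d\hat\mu^t_Z-\int_Z\psi_Z\,d\mathcal H^n\Big|\,Q(dZ).$$
Here $\hat\mu_Z^t$ is computed from $Z$ on the shifted grid, and the supremum is over measurable families with $\|\psi_Z\|_{W^s}\le L$.

**Theorem 5.** *For each kind of image there is a digital measure with $\mathcal B\lesssim\varepsilon^{2(s-1)/s}$ on $\mathcal P$, and $\mathcal B\lesssim\rho+\iota\varepsilon^3$ on $\mathcal P_D$.*

*Proof.* Every $n$-plane has slope at most $d/2$ in the chart of its largest Plücker coordinate. Multiplying the area element by a partition of unity on the Grassmannian, we obtain $\Phi_I\in C_c^\infty(\{|p|<d\})$ such that
$$\int_Z\psi\,d\mathcal H^n=\sum_I\int_{Z_I}\psi(x,g)\Phi_I(\nabla g)\,dx .$$

Let $r=20\ell_0$. Call a marked cell with centre $(x_0,y_0)$ *usable* if each column with $|x-x_0|\le r$ contains exactly one marked cell with $|Y(x)-y_0|\le3dr$. At scale $r$, all marked cells are within $o(r)$ of a tangent plane. Hence the slope near a usable cell is at most $4d$. Conversely, by Lemma 2, a marked cell is usable where the slope is at most $2d$.

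At a usable cell we compute $\hat g$ coordinate by coordinate, and we set
$$\int\psi\,d\hat\mu=\sum_I\sum_{\text{usable cells}}\int_{x_0+[-\varepsilon/2,\varepsilon/2]^n}\psi(x,\hat g)\,\Phi_I(\nabla\hat g)\,dx.\tag{13}$$
By (9), $u=\hat g-g$ satisfies $|u|\lesssim\varepsilon$ and $|\nabla u|\lesssim\ell_0^{s-1}$. Thus $\hat\mu$ is a digital measure. Points of slope above $3d/2$ contribute nothing, so (13) equals $\sum_I\int_{Z_I}\psi(x,\hat g)\Phi_I(\nabla\hat g)\,dx$.

Localize by a partition of unity on $Z$ of fixed scale. Taylor's formula and one integration by parts express the error on each piece as
$$\int q\cdot u+O\Big(\int|u|^2+|\nabla u|^2\Big),$$
where $q$ is compactly supported, independent of $t$, and bounded in $W^{s-2}$.

Insert (9). The term $\varphi^\sharp_{\ell_J}*g-g$ contributes $O(\ell_J^{2s-2})$ to the quadratic part, and by (4) also to the linear part. For the other linear terms, use $|\zeta_0*q|\lesssim1$ and $|\zeta_m*q|\lesssim\ell_m^{s-2}$ for $m\ge1$. For the other quadratic terms, $\sum_m\ell_m^2(1+|w|^2)|\widehat\zeta_m(w)|^2$ is bounded in $w$, so Plancherel's identity gives
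$$\Big\|\sum_m\zeta_m*\xi_m\Big\|_{H^1}^2\lesssim\sum_m\ell_m^{-2}\|\xi_m\|_2^2 .$$
Therefore
$$\mathcal B\lesssim\ell_J^{2s-2}+\mathsf A[|\mathbb E_t\xi_0|]+\sum_m\ell_m^{-2}\,\mathsf A\big[\xi_m^2+\delta_m|\mathbb E_t\xi_m|\big].$$
Both assertions now follow from Lemma 4. ∎

### 3.3. Fibres in space

For $n=1$ and $s=2$, Theorem 5 gives $\varepsilon^{4/3}$. It treats the coordinate projections separately. Their joint law contains more information.

**Theorem 6.** *Let $n=1$, $s=2$ and $d\ge3$. There is a digital measure, computed from the pixel image, with $\mathcal B\lesssim\varepsilon^{3/2}\log^4(1/\varepsilon)$ on $\mathcal P_D$.*

*Proof.* Put $\eta=\ell_0=\sqrt\varepsilon$ and $\Lambda=\log(1/\varepsilon)$. Fix a chart, and write $\Phi=\Phi_I$ and $\Phi_{ij}=\partial_i\partial_j\Phi$. Let $t_0$ be the grid shift along $x$, and $t_j$ the shift along $y_j$, $1\le j\le d-1$. In this proof $g_j$ is the $j$-th coordinate of $g$.

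We stop the reconstruction at its first level, and put
$$\hat g=\zeta_0*v_0,\quad\bar g=\varphi_\eta^\sharp*g,\qquad p=g',\quad\hat p=\hat g',\quad\bar p=\bar g'.$$
Then $|\hat g-g|\lesssim\eta^2$ and $|\hat p-p|+|\bar p-p|\lesssim\eta$. We define $\hat\mu$ by (13), with $\Phi(\hat p)$ replaced by $\Phi(\hat p)+\Gamma$. The correction $\Gamma(x)=O(\eta)$ is constructed in Step 2.

*Step 1: the term to be corrected.* Define
$$\operatorname{Cov}(F,G)=\varphi^\sharp_\eta*(FG)-(\varphi_\eta^\sharp*F)(\varphi^\sharp_\eta*G),$$
evaluated at $x$. It ignores additive constants, and is bounded by a constant times the product of the oscillations of $F$ and $G$ on $[x-3\eta,x+3\eta]$. Taylor's formula gives
$$\varphi_\eta^\sharp*\Phi(p)-\Phi(\bar p)=\Gamma^*+O(\eta^3),\qquad\Gamma^*=\frac12\sum_{i,j}\Phi_{ij}(\bar p)\operatorname{Cov}(p_i,p_j).$$

Localize as before. By Lemma 4, replacing $\mathbb E_t\int\psi(x,\hat g)\Phi(\hat p)$ by $\int\psi(x,\bar g)\Phi(\bar p)$ costs at most a constant times
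$$\eta^{-1}\mathsf A[|\mathbb E_t\xi_0|]+\eta^{-2}\mathsf A[\xi_0^2]\lesssim\eta^3 .$$
Linearizing $\psi$ and using (4) with orders $(1,2)$, we may replace $\psi(x,\bar g)$ by $\psi(x,g)$ at cost $O(\eta^3)$. By (4) with orders $(2,1)$, replacing $\varphi^\sharp_\eta*\Phi(p)$ by $\Phi(p)$ has the same cost. Also $(\psi(x,\hat g)-\psi(x,g))\Gamma=O(\eta^3)$. It is therefore enough to obtain
$$\mathsf A\big[|\mathbb E_t\Gamma-\Gamma^*|\big]\lesssim\eta^3\Lambda^4.\tag{14}$$

*Step 2: the correction.* Let $\theta$ run over the numbers $2^iC_2\eta\le2d$, $i\ge0$, with $C_2$ large. Choose nonnegative functions $\chi_\theta(r)$ on $\mathbb R^{d-1}$, with Lipschitz constant $O(1/\theta)$, supported where $\theta/2\le\min_j|r_j|\le2\theta$. We require their sum to be at most one, and equal to one where $C_2\eta\le\min_j|r_j|\le d$. For a given $\theta$ put
$$\ell=\sqrt{\eta^3/\theta},\qquad\sigma=\varepsilon/\ell=\sqrt{\eta\theta},\qquad\Omega_\theta=\{x:\theta/4\le\min_j|p_j(x)|\le4\theta\}.$$
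Note that $\varepsilon/\theta\le\ell\le\eta\le\sigma$.

Off $\Omega_\theta$, both $\chi_\theta(\hat p)$ and $\chi_\theta(\bar p)$ vanish. For $x\in\Omega_\theta$ we have $|p_j|\asymp|\hat p_j(x)|\gtrsim\theta$ on $[x-10\eta,x+10\eta]$. Over this interval the pixels hit form a monotone lattice path, and $Y_j=\langle g_j\rangle$. In particular $\hat g_j(x)$ and $\hat p_j(x)$ depend only on $t_0$ and $t_j$. From now on $\hat g,\hat p,\bar p$ are evaluated at $x$.

The first measurement of the slope, for $|a-x|\le3\eta$, is
$$P_j(a)=\sum_{x'\text{ in the grid}}\varphi_\ell(a-x')\big(Y_j(x'+\varepsilon)-Y_j(x')\big).$$
For the second, fix a vertical coordinate $k\ne j$, which exists because $d\ge3$. Let $(x_\nu,y_\nu)$ be the $x$ and $y_j$ coordinates of the pixel centres at which the path takes a step along $y_k$. Put
$$\tilde x_\nu=x+\frac{y_\nu-\hat g_j}{\hat p_j},\qquad B_j(a)=\frac{\varepsilon\hat p_j}{|\hat p_k|}\sum_\nu\big[\varphi_\ell(a-x_\nu)-\varphi_\ell(a-\tilde x_\nu)\big].$$
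Define
$$\Gamma=\frac12\sum_\theta\chi_\theta(\hat p)\Big[\sum_{i\ne j}\Phi_{ij}(\hat p)\operatorname{Cov}(P_i,P_j)+\sum_j\Phi_{jj}(\hat p)\operatorname{Cov}(P_j,B_j)\Big].$$

We have $|x_\nu-\tilde x_\nu|\lesssim\varepsilon/|\hat p_j|\lesssim\ell$, and $O(\ell|\hat p_k|/\varepsilon)$ indices contribute to $B_j(a)$. Hence $|B_j|\lesssim\sigma$. Summation by parts, with (16) below, shows that the oscillation of $P_j$ is also $O(\sigma)$. Thus $\Gamma=O(\eta)$.

*Step 3: means and errors of the measurements.* Let $[\cdot]$ be rounding to a grid of mesh $e\lesssim\ell$. Splitting a Lipschitz function $w$ as $w(a)+(w-w(a))$ gives
$$\int\varphi_\ell(a-[b])w(b)\,db=\varphi_\ell*w(a)+O\big(e\operatorname{Lip}w+(e/\ell)^4\sup|w|\big).\tag{15}$$
Since $\mathbb E_{t_j}Y_j=g_j$, it follows that
$$\mathbb E_{t_j}P_j=\varphi_\ell*p_j+O(\varepsilon).\tag{16}$$

Let $B_j^\circ$ be $B_j$ with $|\hat p_k|$ replaced by $|\bar p_k|$. When only $t_k$ is random, the curve crosses the grid levels of $y_k$ with intensity $|p_k(x')|\,dx'/\varepsilon$.

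Apply (15) to the first sum in $B_j^\circ$, with $e=\varepsilon$ and $w=|p_k|$. In the second sum substitute $b=x+(g_j(x')-\hat g_j)/\hat p_j$. Then (15) applies with
$$e=\varepsilon/|\hat p_j|,\qquad w(b)=\frac{|p_k(x')|\,\hat p_j}{p_j(x')},\qquad\operatorname{Lip}w\lesssim1+|\hat p_k/\hat p_j|,$$
and $|b-x'|\lesssim e$. After multiplication by $\hat p_j/|\bar p_k|$, all errors are $O(\varepsilon/\theta+\sigma^4/\theta^3)=O(\eta^2/\theta)$. Therefore
$$\mathbb E_{t_k}B_j^\circ=\varphi_\ell*\Big[\frac{|p_k|\hat p_j}{|\bar p_k|p_j}(p_j-\hat p_j)\Big]+O\Big(\frac{\eta^2}\theta\Big)=\varphi_\ell*p_j-\hat p_j+O\Big(\frac{\eta^2}\theta\Big).\tag{17}$$

We also need bounds valid for every shift. Put
$$D_j=\frac\eta\sigma+\sum_{1\le h\le\sigma/\eta}\frac1h\min\Big(1,\frac\sigma{\|hp_j(x)\|}\Big).$$
On a subinterval of length $O(\ell)$, the function $g_j$ lies between two parallel lines at distance $O(\ell^2)$, with slope $p_j(x)+O(\eta)$. Apply (3) to both lines, with $H=\sigma/\eta$. Since $h\eta\le\sigma$ and $\ell^2/\varepsilon\le\eta/\sigma$, monotonicity of rounding gives
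$$\Big|\sum(Y_j-g_j)\Big|\lesssim\ell D_j,$$
the sum being over the grid points of that subinterval. Over an interval of length $O(\eta)$ the bound is thus $O(\eta D_j)$. Summation by parts, at the scales $\ell$ and $\eta$ respectively, yields
$$\operatorname{osc}P_j\lesssim\sigma D_j,\qquad|\hat p_j-\bar p_j|\lesssim\eta D_j.\tag{18}$$
The Riemann sums of $g_j$ itself add errors $O(\varepsilon)$ here, which are absorbed.

By (D), the slope $p$ has a bounded density under $\mathsf A$. As a function of $p_j$ on a bounded interval, the sum in $D_j$ and its square both have integral $O(\sigma\Lambda^2)$. Hence, for $j\ne k$,
$$\mathsf A[\mathbf 1_{\Omega_\theta}]\lesssim\theta,\qquad\mathsf A[\mathbf 1_{\Omega_\theta}(D_j+D_j^2)]\lesssim\sigma\Lambda^2,\qquad\mathsf A[\mathbf 1_{\Omega_\theta}D_jD_k]\lesssim\eta(\Lambda^2+\theta\Lambda^4).\tag{19}$$

*Step 4: the mean of the correction.* Each term of $\Gamma$ contains $\operatorname{Cov}(P_j,P_k)$ or $\operatorname{Cov}(P_j,B_j)$, with $k\ne j$. Put $i=k$ in the first case and $i=j$ in the second. We make four operations, in this order.

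1. Replace $\hat p_k$ by $\bar p_k$ in the coefficient, and $B_j$ by $B_j^\circ$. By (18) the cost is $O((\eta D_k/\theta)\,\sigma^2D_j)=O(\eta^2D_jD_k)$.
2. Average over $t_k$, on which only the second argument of Cov now depends. By (16) or (17), that argument becomes $\varphi_\ell*p_i$, at cost $O(\eta^2\sigma D_j/\theta)$.
3. Replace the other coordinates of $\hat p$ by those of $\bar p$. The covariance is now $O(\eta\sigma D_j)$, so the cost is $O(\eta^2\sigma D_j\sum_lD_l/\theta)$.
4. Average over $t_j$. The covariance becomes $\operatorname{Cov}(\varphi_\ell*p_j,\varphi_\ell*p_i)+O(\eta^3)$.

For Lipschitz $F$ we have $\operatorname{Cov}(F,G)=\int wG$ with $\|w'\|_1\lesssim\operatorname{Lip}F$. So (4), with orders $(1,1)$, removes both convolutions with $\varphi_\ell$ at cost $O(\ell^2)=O(\eta^3/\theta)$.

By (19) and $\sigma^2=\eta\theta$, the total cost for one $\theta$ has $\mathsf A$-integral $O(\eta^3(\Lambda^2+\theta\Lambda^4))$. Summing over the $O(\Lambda)$ dyadic values gives
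$$\mathsf A\Big[\Big|\mathbb E_t\Gamma-\Gamma^*\sum_\theta\chi_\theta(\bar p)\Big|\Big]\lesssim\eta^3\Lambda^4 .$$
Finally $\Gamma^*=O(\eta^2)$, and the set where $\Gamma^*\neq0$ and $\sum_\theta\chi_\theta(\bar p)\ne1$ has measure $O(\eta)$. This proves (14). ∎

## 4. Applications to the estimation of the mean density

We now observe the images of $N$ independent copies of $\Theta$ on the fixed grid $\varepsilon\mathbb Z^d$. Fix $x\in\mathbb R^d$ and put $r_N=N^{-\beta/(2\beta+d-n)}$.

### 4.1. The estimator

Let $K$ be a tensor product of B-splines of order $\beta+1$, convolved with a function in $C_c^\infty$ chosen so that $K$ has integral one and vanishing moments of orders $1,\dots,\beta$. If $h/\varepsilon$ is an integer, Poisson summation gives the Strang–Fix identity [14]
$$\varepsilon^d\sum_{y\in t+\varepsilon\mathbb Z^d}K_h(a-y)P(y)=P(a)\tag{20}$$
for polynomials $P$ of degree at most $\beta$. Given the digital measures $\hat\mu_1,\dots,\hat\mu_N$ of the images, define
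$$\hat\lambda(x)=\frac1N\sum_{i=1}^N\int K_h(x-z)\,\hat\mu_i(dz),\qquad h=\varepsilon\big\lceil N^{-1/(2\beta+d-n)}/\varepsilon\big\rceil .$$

**Proposition 7.** *On $\mathcal P$, $\big(\mathbb E|\hat\lambda(x)-\lambda(x)|^2\big)^{1/2}\lesssim r_N+\varepsilon^\beta+\mathcal B$.*

*Proof.* By Campbell's formula,
$$\mathbb E\hat\lambda(x)=\int\!\!\int\!\!\int f(y,Z)K_h(x-y-z)\,\hat\mu_Z^{-y}(dz)\,dy\,Q(dZ).$$
The measure $\hat\mu_Z^{-y}$ is $\varepsilon\mathbb Z^d$-periodic in $y$. Summing first over each coset, and using (20) and (A2), we get
$$\mathbb E\hat\lambda(x)=\int\mathbb E_t\int f(x-z,Z)\,\hat\mu^t_Z(dz)\,Q(dZ)+O(h^\beta).$$
By (5), the bias is $O(\mathcal B+h^\beta)$.

Each summand of the estimator is $O(h^{n-d})$, and vanishes unless $\Theta$ meets $B_{Ch}(x)$. On that event $\mathcal H^n(\Theta\cap B_{2Ch}(x))\gtrsim h^n$. Since $\lambda$ is bounded, the event has probability $O(h^{d-n})$. The variance is therefore $O(1/(Nh^{d-n}))$, and the choice of $h$ gives the claim. ∎

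### 4.2. Random sets with the same images

**Theorem 8.** *Let $L\ge L_0(d,s,\beta)$. For every small $\varepsilon$, and in each case below, there are two stationary random sets whose images of each kind have the same law, and whose mean densities differ by at least a constant times*

*(a) $\varepsilon^{2(s-1)/s}$, both sets being in $\mathcal P$;*

*(b) $\varepsilon^{(n+2)(s-1)/s}$, both sets being in $\mathcal P_D$;*

*(c) $\varepsilon^{2d(s-1)/(s+d-1)}$, both sets being in $\mathcal P_D$, provided $n=d-1$.*

*Proof.* Take as germs a uniformly shifted lattice of large fixed spacing. Attach grains independently according to a sub-probability measure $Q^\omega$, $\omega\in\{0,1\}$, with no grain in the remaining case. The mean density is a constant multiple of $\int\mathcal H^n(Z)\,Q^\omega(dZ)$. It suffices to match the image laws of one grain for each position of its germ.

Start from a smooth closed convex hypersurface $Z_0\subset\mathbb R^{n+1}\subset\mathbb R^d$ containing the unit disc of $\mathbb R^n$. For a scale $\ell$ put $\delta=\ell^s$, and place $\asymp\ell^{-n}$ disjoint balls $B_\ell(x_i)$ in the disc of radius $1/2$. Let $0\le b\le1$ be smooth, supported in the unit ball, and equal to one on the ball of radius $1/2$. Let $\alpha_i$ be independent uniform angles. All perturbations below have height $O(\delta)$ and are smooth at scale $\ell$, so (A1) holds.

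*Case (c).* Take $\ell=c\,\varepsilon^{(n+1)/(n+s)}$. Replace the disc by the graph of
$$G^\omega(x)=\delta\sum_ib\Big(\frac{x-x_i}\ell\Big)\cos\Big(\alpha_i+\frac{\omega\,x\cdot e_1}\ell\Big).$$
The expectations of $\int|\nabla G^\omega|^2$ differ by an amount of order $\ell^{2s-2}$. So do the mean areas, since the remaining terms of the area are $O(\ell^{4s-4})$.

Rotate the grain by $R$, distributed as Haar measure restricted by two conditions. First, every coordinate of the normal to the disc exceeds a small constant in absolute value. Second, $R(B^n_{2\ell}\times[-2\delta,2\delta])$ contains no nonzero point of $\varepsilon\mathbb Z^d$. The second condition fails on a set of measure at most
$$C\sum_{0<|k|\lesssim\ell/\varepsilon}\frac\delta{\varepsilon|k|}\lesssim\frac{\delta\ell^n}{\varepsilon^{n+1}}=c^{n+s}.$$
Thus $Q^\omega$ has mass bounded below for small $c$, and (D) holds by Remark 1.

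Given the germ and $R$, the box around each bump contains at most one grid point. The side on which this point lies is decided by a single value of $G^\omega$, whose law does not depend on $\omega$. The bumps are independent, so the binary images have the same law.

Near the bumps, the defining function of the surface is strictly monotone in every coordinate. A cell is then hit exactly when its vertices are not all strictly on one side. Hence the other images also have the same law.

*Cases (a) and (b): construction.* Take $\ell=c\,\varepsilon^{1/s}$. First replace the disc by the graph of $\delta\sum_i(bP_i)((x-x_i)/\ell)$. Here $P_i:\mathbb R^n\to\mathbb R^{d-n}$ are polynomials of degree $s-1$, with independent coefficients uniform on $[-1,1]$.

Next rotate by $R$, distributed as Haar measure restricted to
$$\mathcal O=\{R:\ |R-\mathrm{Id}|\le c',\ \ |\operatorname{proj}_{R\mathbb R^n}e_d|\le\ell^{s-1}\}.$$
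This set has measure $\asymp\ell^{n(s-1)}$. The rotated disc is a graph $g=(g_{n+1},\dots,g_d)$ over the first $n$ coordinates. Let $x_i'$ be the projection of $Rx_i$, and put $\tilde b=b(4\,\cdot)$.

Finally, keep the other components of $g$, and near $x'_i$ replace the graph of $g_d$ by its image under
$$(x,y)\mapsto\Big(x+a\ell\,\tilde b\Big(\frac{x-x_i'}\ell\Big)\cos\Big(\alpha_i+\frac{\omega y}\delta\Big)e_1,\ y\Big).\tag{21}$$
For small $a$ this is the graph of a function $\tilde g_d$. We choose first $a$, and then $c'$ and $c$, small. This defines $Q^\omega$.

*The images.* Condition on the germ, $R$ and the $P_i$. On each patch, $g_d$ and $\tilde g_d$ have the same range, of length $O(\delta)<\varepsilon$. This range contains at most one grid level $y$. The images depend on $\tilde g_d$ only through the sets $\{\tilde g_d\ge y\}$ and $\{\tilde g_d\le y\}$.

These sets arise from the corresponding sets for $g_d$ by applying (21) at the single height $y$. Since $\alpha_i+\omega y/\delta$ is uniform, their joint law does not depend on $\omega$. Independence of the patches gives equality of the image laws.

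*The areas.* Let $U,\tilde U$ be $g_d/\delta,\tilde g_d/\delta$ in the variable $X=(x-x'_i)/\ell$. The area of the patch is a term independent of $\omega$, plus
$$\tfrac12\delta^2\ell^{n-2}(1+O(c'))\int|\nabla\tilde U|^2 .$$
With $v=a\tilde b\cos(\alpha_i+\omega U)$ we have $\tilde U(X+ve_1)=U(X)$. Changing variables gives
$$\int|\nabla\tilde U|^2=\int|\nabla U|^2+(\text{terms linear in }\nabla v)+\int(\partial_1U)^2|\nabla v|^2+O(a^3).$$
The linear terms have mean zero over $\alpha_i$, and
$$\mathbb E_{\alpha_i}|\nabla v|^2=\tfrac12a^2\big(|\nabla\tilde b|^2+\omega^2\tilde b^2|\nabla U|^2\big).$$
Moreover $\mathbb E(\partial_1U)^4\gtrsim1$, because of the random linear part of $P_i$. Summing over the patches, the mean areas given $R$ differ by $\gtrsim\ell^{2s-2}$. Normalizing $Q^\omega$ to mass one proves (a). Without normalization the difference is $\gtrsim\ell^{(n+2)(s-1)}$, so (b) follows once (D) is checked.

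*Condition (D).* Off the patches, the grain agrees with the one obtained before applying (21), to which Remark 1 applies.

On a patch, fix $R$, $\alpha_i$ and $X$. Subtract the affine function whose graph is $R\mathbb R^n$, and divide the Taylor coefficients of order $m$ by $\ell^{s-m}$, for $0\le m<s$. The result is a function of $P_i$. For small $a,c',\varepsilon$ it is $C^1$-close to the linear isomorphism that sends $P_i$ to its Taylor coefficients at $X$. So it has a bounded density with bounded support.

Now integrate over $R$. Under Haar measure the slope of $R\mathbb R^n$ has a bounded density. Hence the jet measure of the patches is at most a constant times the product of Lebesgue measure on bounded slopes and the uniform probability on a box, in which the coefficients of order $m\ge2$ are $O(\ell^{s-m})$.

Passing to coefficients over the tangent plane is a smooth change of variables, with Jacobian bounded above and below. It maps this box into a box of the same kind, since both conditions say that at scale $\ell$ the graph is within $O(\delta)$ of its tangent plane. A uniform tangent plane, with intrinsic coefficients uniform in balls of radii $C\ell^{s-m}$, has a rotation invariant law. This proves (D). ∎

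### 4.3. Minimax rates

For a class $\mathcal C$ and a given kind of image, let
$$\mathcal R(\mathcal C)=\inf_{\tilde\lambda}\sup_{\Theta\in\mathcal C}\big(\mathbb E|\tilde\lambda-\lambda(x)|^2\big)^{1/2},$$
the infimum being over all measurable functions of the $N$ images.

**Theorem 9.** *Let $s\ge2$ and $\beta\ge2s-2$ be integers, and let $L\ge L_0(d,s,\beta)$. The following hold for all $N\ge1$ and all small $\varepsilon$.*

*(i) For every $0<n<d$ and each kind of image,*
$$\mathcal R(\mathcal P)\asymp r_N+\varepsilon^{2(s-1)/s}.$$

*(ii) Suppose that $n=d-1$, or $n=1$, or $s\ge n+2$, and let $\kappa$ be as in (1). For cell images and binary images, and for pixel images when $\kappa\le3$,*
$$r_N+\varepsilon^\kappa\ \lesssim\ \mathcal R(\mathcal P_D)\ \lesssim\ r_N+\varepsilon^\kappa\log^{\tau}(1/\varepsilon).$$
*Here $\tau=1$ if $s=n+2$; $\tau=4$ if $n=1$, $s=2$ and $d\ge3$; and $\tau=0$ otherwise.*

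*Proof.* The upper bounds follow from Proposition 7, Theorems 5 and 6, and (7). The term $\varepsilon^\beta$ is absorbed because all the exponents are at most $2s-2$. The lower bounds in $\varepsilon$ follow from Theorem 8, since every estimator has the same law under the two models.

It remains to prove $\mathcal R(\mathcal P_D)\gtrsim r_N$. Let $Q$ be the law of a uniform rotation of $Z_0$, and let $T$ be the tangent plane of the grain at the origin. With a bump $b$ on $\mathbb R^d$ as above, put
$$f_0(y,Z)=c\,b(y-x),\qquad f_1(y,Z)=f_0(y,Z)\Big(1+h^\beta\,b\big(\operatorname{proj}_{T^\perp}(y-x)/h\big)\Big).$$
For small $c$ these are the intensities of two models in $\mathcal P_D$ with at most one grain. The flat disc and (5) give $\lambda_1(x)-\lambda_0(x)\gtrsim h^\beta$.

The $\chi^2$ divergence between the laws of the two marked point processes is $O(h^{2\beta+d-n})$. With $h=N^{-1/(2\beta+d-n)}$, the divergence between the $N$-fold products is bounded, and passing to images cannot increase it. The two-point method [16, Chapter 2] gives the lower bound $h^\beta=r_N$. ∎

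**Remark 10.** Up to logarithms, digitization has no effect on the rate while $N\lesssim\varepsilon^{-\kappa(2\beta+d-n)/\beta}$. Beyond this number, further images do not improve the order of the minimax error.

**Remark 11.** We have not removed the logarithmic gaps. For $2\le n\le d-2$ and $s<n+2$, we show only that the term in $\varepsilon$ on $\mathcal P_D$ lies between $\varepsilon^{(n+2)(s-1)/s}$ and $\rho+\iota\varepsilon^3$. For pixel images with $\kappa>3$, our upper bound on that term is $\varepsilon^3$. Grains that cross or have boundaries, which are allowed in [5], are excluded by (A1).
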